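# Optimal Regret Tails for Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms with optimal logarithmic expected regret can have heavy regret tails. Fan and Glynn (2025) found the best possible tail exponent for independent arms from a one-parameter exponential family. We determine it for nonparametric and structured problems. For bounded rewards, and for heavy-tailed rewards with a moment bound, one asymptotically optimal algorithm attains the Fan–Glynn lower bound on every instance. In the heavy-tailed case, KL$_{\inf}$-UCB can have a nearly Cauchy tail where the optimal tail decays faster than every polynomial. For structured classes, including linear bandits and tabular reinforcement learning, we give the exact exponent and the exact expected regret needed for lighter tails. Both results follow from one theorem that converts exploration budgets into tail guarantees.

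## 1 Introduction

The theory of stochastic bandits has identified the smallest possible coefficient of $\ln T$ in the expected regret. It is known for parametric arms (Lai and Robbins, 1985), nonparametric arms (Burnetas and Katehakis, 1996; Honda and Takemura, 2010; Agrawal et al., 2021), and structured problems (Graves and Lai, 1997; Lattimore and Szepesvári, 2017; Dong and Ma, 2022).

The expectation hides rare but costly runs. Fan and Glynn (2025) showed that an asymptotically optimal algorithm has regret above $x$ with probability at least $x^{-\kappa-o(1)}$, for an explicit exponent $\kappa$. For Gaussian arms $\kappa=1$, the exponent of a Cauchy law. They also proved that KL-UCB attains their bound in one-parameter exponential families.

What is the lightest possible tail in other models? Panda and Agrawal (2026) bound the tail of KL$_{\inf}$-UCB for nonparametric rewards, and match the lower bound in special cases such as finite support. To our knowledge, the optimal exponent was open for general bounded and moment-bounded rewards, and for structured problems.

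We answer this question through a general theorem. Suppose an algorithm may play decision $\pi$ about $w_\pi(g)\ln T$ times on instance $g$. These plays give a limited amount of evidence against another instance $f$, which limits the tail exponent on $f$ (Theorem 3.2). Under a topological condition, one algorithm reaches all of these limits at once (Theorem 3.3). In standard parametric classes, the condition is also necessary (Proposition 3.4).

The algorithm runs in epochs with three steps each. It picks a candidate instance from a small sample. It then checks that a larger sample fits the candidate. If the fit is good it exploits the candidate, and otherwise it explores further without using the model. Thus unlucky data can cause prolonged mistakes only by imitating a genuine member of the class. That is the same event that drives the lower bound.

For independent arms, the theorem shows that the Fan–Glynn bound is attained for bounded and moment-bounded rewards (Theorem 5.1). A sharper analysis of KL$_{\inf}$-UCB could not give this result (Proposition 5.3). For structured classes, it gives the exact exponent and the full trade-off with expected regret (Theorem 5.4). In particular, optimality never forces a Cauchy tail in tabular reinforcement learning with finitely many reward values.

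### 1.1 Additional Related Works

**Regret tails.** Audibert et al. (2009) and Salomon and Audibert (2011) established polynomial tails for anytime policies. Simchi-Levi et al. (2023) study the trade-off between expectation and tail risk at the level of rates. Fan and Glynn (2025) give a sharp trade-off between the amount of UCB exploration and the tail for independent arms. Gupta et al. (2026) obtain an exact tail exponent on Gaussian instances for a scale-free algorithm with forced exploration. We allow structure, and a different target exponent on each instance.

**Techniques.** Our lower bound is the change of measure of Fan and Glynn, written with the inequality of Garivier et al. (2019). The layout of estimating, testing, and then committing or falling back is that of Lattimore and Szepesvári (2017) and Dong and Ma (2022). Our test is a smoothed Hoeffding test (Hoeffding, 1965; Zeitouni and Gutman, 1991). Exhausting hypotheses by closed sets follows Dembo and Peres (1994). The fallback uses slowly growing truncation, as in Ashutosh et al. (2021).

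## 2 Setup and Notations

**Interactive decision making.** There is a finite set $\Pi$ of decisions, a Polish observation space, and a known measurable reward function of the observation. An instance $f=(f_\pi)_{\pi\in\Pi}$ gives an observation law for each decision. Playing $\pi$ reveals an independent draw from $f_\pi$. The learner knows a class $\mathcal F$ containing the true instance, but does not know the horizon $T$.

We give $\mathcal F$ the topology of weak convergence. We assume throughout that the mean rewards $\mu_f(\pi)$ are finite and continuous on $\mathcal F$. Let $\mu^\star_f=\max_\pi\mu_f(\pi)$ and $\Delta_f(\pi)=\mu_f^\star-\mu_f(\pi)$. Ties are allowed: $A(f)$ is the set of optimal decisions, and $a_f$ is its first element in a fixed order. We write $D$ for the KL divergence.

**Regret and its tail.** Let $N_\pi(T)$ count the plays of $\pi$. The regret is the random variable $R_T=\sum_\pi\Delta_f(\pi)N_\pi(T)$. For a suboptimal decision $a$, define
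$$S_{f,a}(T)=\sum_{\pi:\ \mu_f(\pi)=\mu_f(a)}N_\pi(T).$$
Without ties this is $N_a(T)$.

An algorithm has *exact exponent* $\kappa\in[0,\infty]$ at $(f,a)$ if, for every $\gamma\in(0,1)$, as $T\to\infty$,
$$\frac{\ln \Pr_f(S_{f,a}(T)>x)}{\ln x}\to-\kappa\quad\text{uniformly over }(\ln T)^{1+\gamma}\le x\le(1-\gamma)T.$$
Since $R_T$ is within a factor $|\Pi|$ of $\max_a\Delta_f(a)S_{f,a}(T)$, the smallest of these exponents governs the tail of $R_T$.

**Profiles.** An *allocation profile* $w$ assigns a number $w_\pi(g)\in[0,\infty)$ to each instance $g$ and each $\pi\notin A(g)$. A *tail profile* $\tau$ assigns a number $\tau(f,a)\in[1,\infty]$ to each $f$ and each $a\notin A(f)$, depending on $a$ only through $\mu_f(a)$. For an algorithm $\mathcal A$, put
$$w^{\mathcal A}_\pi(g)=\limsup_{T\to\infty}\frac{\mathbb E_gN_\pi(T)}{\ln T},\qquad \tau^{\mathcal A}(f,a)=\liminf_{T\to\infty}\frac{-\ln\Pr_f(S_{f,a}(T)>T/2)}{\ln T}.$$
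If $\mathcal A$ has $O(\ln T)$ expected regret on every instance, then $w^{\mathcal A}$ is finite, and $\tau^{\mathcal A}\ge1$ by Markov's inequality.

## 3 Main Results

### 3.1 The Tail Exponent and Lower Bounds

The *alternatives* to $g$ are the instances that agree with $g$ on its optimal decisions but offer a better one:
$$\Lambda(g)=\{f\in\mathcal F:\ f_\pi=g_\pi\ \forall\pi\in A(g),\ \ \mu_f^\star>\mu_g^\star,\ \ D(g_\pi\|f_\pi)<\infty\ \forall\pi\}.$$
For nonnegative weights $u$, let
$$I(u;g,f)=\sum_{\pi\notin A(g)}u_\pi D(g_\pi\|f_\pi).$$
The cost of a tail profile $\tau$ at $g$ is
$$\mathcal C_\tau(g)=\inf_{u\ge0}\Big\{\sum_{\pi\notin A(g)}u_\pi\Delta_g(\pi)\ :\ I(u;g,f)\ge\tau(f,a_g)\ \ \forall f\in\Lambda(g)\Big\}.\tag{1}$$
For $\tau\equiv1$ this is the Graves–Lai program. We denote its value by $\mathcal C(g)$ and its set of minimizers by $W(g)$. An algorithm is *asymptotically optimal* if $\limsup_T\mathbb E_gR_T/\ln T\le\mathcal C(g)$ for every $g\in\mathcal F$.

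**Lemma 3.1.** *If $\tau$ is bounded, then $\mathcal C_\tau(g)<\infty$. Whenever $\mathcal C_\tau(g)<\infty$, the minimizers of (1) form a nonempty compact set.*

The following exponent measures the cheapest way for $f$ to imitate an instance whose best reward is $\mu_f(a)$. With $\inf\emptyset=\infty$, let
$$\kappa(f,a)=\inf\Big\{\max_{u\in W(g)}I(u;g,f)\ :\ g\in\mathcal F,\ f\in\Lambda(g),\ \mu_g^\star=\mu_f(a)\Big\}.\tag{2}$$

**Theorem 3.2.** *Let $\mathcal A$ be any algorithm.*

*(a) If $\tau^{\mathcal A}\ge\tau$, then $\liminf_T\mathbb E_gR_T/\ln T\ge\mathcal C_\tau(g)$ for every $g$.*

*(b) Suppose $\mathcal A$ is asymptotically optimal, $s>\kappa(f,a)$, and $\gamma\in(0,1)$. Then $\Pr_f(S_{f,a}(T)>x)\ge x^{-s}$ for all large $x$ and all $T\ge x/(1-\gamma)$.*

Both statements and Lemma 3.1 are proved in Appendix B.

### 3.2 Tail-Optimal Algorithms

Call a pair of profiles $(w,\tau)$ *compatible* if $w(g)$ is feasible in (1) for every $g$. A set is *σ-compact* if it is a countable union of compact sets.

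**Condition 1.** For every $\pi\in\Pi$ and $s\ge0$, the following subsets of $\mathcal F$ are σ-compact:
$$\{g:\pi\notin A(g),\ w_\pi(g)<s\},\qquad\{f:\pi\notin A(f),\ \tau(f,\pi)>s\}.$$

The condition allows discontinuous profiles, and it needs no densities or bounds on likelihood ratios. Section 5 verifies it for the usual models.

**Theorem 3.3.** *Let $(w,\tau)$ be compatible and satisfy Condition 1. Then Algorithm 1 has both of the following properties.*

*(a) For every $g$ and $\pi\notin A(g)$, $\ \limsup_T\mathbb E_gN_\pi(T)/\ln T\le w_\pi(g)$.*

*(b) For every $f$, $a\notin A(f)$, $s<\tau(f,a)$ and $\gamma>0$, and for all large $T$,*
$$\Pr_f(S_{f,a}(T)>x)\le x^{-s}\qquad\text{for all }x\ge(\ln T)^{1+\gamma}.$$

The next proposition shows that, in standard parametric classes, Theorem 3.3 matches the profiles of every algorithm with logarithmic regret.

**Proposition 3.4.** *Suppose $\mathcal F$ is σ-compact and weak convergence within $\mathcal F$ implies convergence in total variation. If $\mathcal A$ has $O(\ln T)$ expected regret on every instance, then $(w^{\mathcal A},\tau^{\mathcal A})$ is compatible and satisfies Condition 1.*

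To state the algorithm, fix continuous $[0,1]$-valued functions $\phi_1,\phi_2,\dots$ that determine weak convergence. Put
$$d(p,q)=\sum_{l\ge1}2^{-l}\Big|\int\phi_l\,dp-\int\phi_l\,dq\Big|,\qquad d(f,g)=\max_\pi d(f_\pi,g_\pi).$$

The algorithm stores its exploratory observations and reuses them across epochs. To *request* $n$ samples of $\pi$ is to play $\pi$ until at least $n$ are stored. Let $\hat P_{\pi,n}$ be the empirical law of the first $n$.

A *test* is a triple $(g,\epsilon,v)$ with center $g\in\mathcal F$, radius $\epsilon>0$, and weights $v\in(0,\infty)^\Pi$. It *passes in epoch $k$* if
$$d(\hat P_{\pi,\lceil kv_\pi\rceil},g_\pi)\le2\epsilon\quad\text{for all }\pi\in\Pi.$$
Section 4 constructs finite lists of tests $\mathcal T_j$ and a slowly growing index $j(k)$. These depend only on $(\mathcal F,w,\tau)$.

> **Algorithm 1 (Certified Exploitation).** For epochs $k=1,2,\dots$:
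>
> **Step 1: Initialization.** Request $\lceil\sqrt k\rceil$ samples of each decision, and let $\hat g=(\hat P_{\pi,\lceil\sqrt k\rceil})_\pi$. Select the first test $(g,\epsilon,v)\in\mathcal T_{j(k)}$ with $d(\hat g,g)\le\epsilon$, if there is one.
>
> **Step 2: Certification.** If a test was selected, request $\lceil kv_\pi\rceil$ samples of each $\pi$. If it passes, set $\hat a_k=a_g$.
>
> If no test was selected or the test fails, *fall back*. Request $L_k=\lceil k\ln^3(k+2)\rceil$ samples of each decision. Let $\hat a_k$ maximize the average of the first $L_k$ rewards, each clipped to $[-\ln(k+2),\ln(k+2)]$.
>
> **Step 3: Exploitation.** Play $\hat a_k$ for $\lceil e^k\rceil$ rounds, without storing the observations.

## 4 Proof Sketches of the Main Results

### 4.1 Proof Sketch of Theorem 3.2

On instance $g$, an algorithm with logarithmic regret takes about $u_\pi\ln T$ samples of each suboptimal decision. It spends the remaining rounds in $A(g)$. For $f\in\Lambda(g)$, those remaining rounds carry no evidence. So the same behavior occurs under $f$ with probability at least $T^{-I(u;g,f)-o(1)}$. For an asymptotically optimal algorithm, every limiting vector $u$ lies in $W(g)$.

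### 4.2 Proof Sketch of Theorem 3.3

We state the lemmas here and prove them in Appendix A.

**A single test.** The constraints in (1) concern only instances that agree exactly with $g$ on $A(g)$. The first lemma extends them to a whole compact set, at the price of extra plays of the decisions in $A(g)$.

**Lemma 4.1.** *Fix $g\in\mathcal F$, weights $v_\pi>0$ for $\pi\notin A(g)$, a compact set $F\subseteq\mathcal F$, and $s>0$. Suppose $I(v;g,f)>s$ for every $f\in F$ that agrees with $g$ on $A(g)$. Set $v_\pi=1/\epsilon$ for $\pi\in A(g)$. Then, for all sufficiently small $\epsilon$,*
$$\Pr_f\big((g,\epsilon,v)\text{ passes in epoch }k\big)\le e^{-sk}\qquad\forall f\in F,\ k\ge1.$$

**The lists.** Condition 1 splits the two profiles into countably many requirements.

- For each $\pi$ and rational $u>0$, write $\{g:\pi\notin A(g),\,w_\pi(g)<u\}$ as a countable union of compact sets $G$. Enumerate all resulting triples $(G,\pi,u)$ as $(G_i,\pi_i,u_i)_{i\ge1}$.
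- For each $b\in\Pi$ and rational $s\ge0$, write $\{f:b\notin A(f),\,\tau(f,b)>s\}$ as a countable union of compact sets $F$. Enumerate all resulting triples $(F,b,\max\{s,1\})$ as $(F_i,b_i,s_i)_{i\ge1}$.

Empty sets are allowed. Note that $1\le s_i\le\tau(f,b_i)$ for $f\in F_i$. The list $\mathcal T_j$ meets the first $j$ requirements of each kind.

**Lemma 4.2.** *For every $j\ge1$ there is a finite list $\mathcal T_j$ with the following properties for all $i\le j$.*

*(a) Every $h\in G_i$ satisfies $d(h,g)<\epsilon/2$ for some $(g,\epsilon,v)\in\mathcal T_j$.*

*(b) If $h\in G_i$, $(g,\epsilon,v)\in\mathcal T_j$ and $d(h,g)\le2\epsilon$, then $v_{\pi_i}\le(1+2/j)u_i+1/j$.*

*(c) Under any $f\in F_i$, a test in $\mathcal T_j$ with $a_g=b_i$ passes in epoch $k$ with probability at most $e^{-(1+1/j)s_ik}$.*

Let $\epsilon_j$ be the smallest radius in $\mathcal T_j$, or $1$ if the list is empty. Choose $k_1<k_2<\cdots$ so that, for all $k\ge k_j$, every weight in $\mathcal T_j$ lies in $[k^{-1/2},\ln k]$ and
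$$|\mathcal T_j|e^{-k/j}\le k^{-2},\qquad\sqrt k\ge\frac4{\epsilon_j^2},\qquad|\Pi|\sum_{n\ge\sqrt k}e^{-n\epsilon_j^2/8}\le k^{-3}.\tag{3}$$
Set $j(k)=\max\{j:k_j\le k\}$. Before epoch $k_1$, use the empty list.

**Steps 1 and 2.** Eventually a test near the true instance is selected and passes, so the fallback adds little to the expected cost. Let $M_\pi(T)$ count the exploratory plays of $\pi$ up to round $T$.

**Lemma 4.3.** *For $T\ge2$ we always have $M_\pi(T)\le L_{\lceil\ln T\rceil}$. For $h\in\mathcal F$ and $\pi\notin A(h)$, we have $\limsup_T\mathbb E_hM_\pi(T)/\ln T\le w_\pi(h)$.*

**Step 3.** A suboptimal decision is exploited only if a test wrongly passes or the fallback errs. The second event has super-exponentially small probability in $k$.

**Lemma 4.4.** *Let $b\notin A(f)$, and let $s=1$ or $s<\tau(f,b)$. Then $\Pr_f(\hat a_k=b)\le2k^{-2}e^{-sk}$ for all large $k$.*

With $s=1$, Step 3 has bounded expected regret. For the tail, $x$ mistakes require a wrong choice in an epoch $k\ge\ln x-O(1)$, which has probability at most $x^{-s}$.

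## 5 Nonparametric and Structured Classes

The results of this section are proved in Appendix C.

**Independent arms.** Let $\mathcal F=\mathcal M^K$, where $\mathcal M$ is a set of reward laws. Write $\mu(q)$ for the mean of $q$ and $\bar m=\sup_{q\in\mathcal M}\mu(q)$. Define
$$D_{\inf}(q,m)=\inf_{p\in\mathcal M:\ \mu(p)>m}D(q\|p),$$
and, for $\mu(\nu)>m$,
$$\rho(\nu,m)=\inf_{q\in\mathcal M:\ \mu(q)<m}\frac{D(q\|\nu)}{D_{\inf}(q,m)}.$$

**Theorem 5.1.** *Suppose $\mathcal M$ is weakly compact, $\mu$ is continuous on $\mathcal M$, and $D_{\inf}$ is finite and continuous on $\mathcal M\times(-\infty,\bar m)$. Then one asymptotically optimal algorithm has, at every $(f,a)$, the exact exponent*
$$\kappa(f,a)=\sum_{b:\ \mu(f_b)>\mu(f_a)}\rho\big(f_b,\mu(f_a)\big).\tag{4}$$
*The assumptions hold for the class of all laws on $[0,1]$. They also hold for the class of all laws on $\mathbb R$ with $\mathbb E|X|^\alpha\le B$, for any $\alpha>1$ and $B>0$.*

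Formula (4) is the exponent in the Fan–Glynn lower bound. It often has a closed form.

**Proposition 5.2.** *(a) For the class of all laws on $[0,1]$, $\rho(\nu,m)$ is the unique $s>1$ with*
$$\mathbb E_\nu[(1-X)^s]=(1-m)^s$$
*if $\nu([0,m))>0$. Otherwise it is infinite.*

*(b) Unit-variance Gaussians with means in $[0,1]$ satisfy the assumptions of Theorem 5.1, and $\rho(\nu,m)=\mu(\nu)^2/m^2$.*

The standard optimal algorithm for heavy tails is KL$_{\inf}$-UCB (Agrawal et al., 2021). In round $t$, an arm with $n$ samples and empirical law $\hat\nu$ has index
$$\sup\{\mu(p):p\in\mathcal M,\ nD(\hat\nu\|p)\le\beta(t,n)\},$$
where $0\le\beta(t,n)\le\ln t+O(1+\ln\ln t+\ln n)$. The algorithm plays an arm of largest index. Its tail can be far from optimal.

**Proposition 5.3.** *Let $\mathcal M=\{\nu:\mathbb E_\nu X^2\le1\}$ and $z\ge3$. Consider the two arms*
$$f_1=\tfrac1{2z^2}\,\delta_{-z}+\big(1-\tfrac1{2z^2}\big)\delta_{1/2},\qquad f_2=\delta_0.$$
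*Then $\kappa(f,2)=\infty$. In contrast, KL$_{\inf}$-UCB has $\tau^{\mathcal A}(f,2)\le\ln(2z^2)/\ln(1+z^2)$, which tends to $1$ as $z\to\infty$.*

**Structured classes.** A set or function is *definable* if it is given by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. Call $\mathcal F=\{f^\theta:\theta\in\Theta\}$ definable if $\theta\mapsto f^\theta$ is continuous, and if $\Theta\subseteq\mathbb R^n$, the means, and the divergences $D(f^\theta_\pi\|f^{\theta'}_\pi)$ are definable. This covers linear, Lipschitz and unimodal bandits with Gaussian or Bernoulli rewards. It also covers tabular episodic MDPs with finitely many reward values.

**Theorem 5.4.** *Let $\mathcal F$ be definable.*

*(a) Let $\tau$ be a definable tail profile with $\mathcal C_\tau$ finite. Then one algorithm satisfies the tail bound of Theorem 3.3(b) and has $\mathbb E_gR_T/\ln T\to\mathcal C_\tau(g)$ for every $g$.*

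*(b) For every $(f,a)$, some asymptotically optimal algorithm has exact exponent $\kappa(f,a)$ at $(f,a)$.*

*(c) Suppose $I(\cdot\,;g,f)$ is constant on $W(g)$ whenever $f\in\Lambda(g)$, as it is when $W(g)$ is a singleton. Then one asymptotically optimal algorithm has exact exponent $\kappa$ everywhere.*

**Proposition 5.5.** *(a) Consider the linear bandit with unit Gaussian noise and $\theta\in\mathbb R^2$, whose arms form a regular $K$-gon on the unit circle, $K\ge3$. For a suboptimal arm at angle $\varphi$ from $\theta$,*
$$\kappa=\frac{\tan^2\varphi}{\tan^2(\pi/K)}\quad\text{if }\varphi<\pi/2,\qquad\kappa=\infty\quad\text{otherwise}.$$
*One asymptotically optimal algorithm attains all these exponents.*

*(b) Consider all tabular MDPs with given states, actions, initial state and horizon $H$, and rewards in a given finite subset of $[0,1]$. Decisions are deterministic Markov policies, and observations are trajectories. One asymptotically optimal algorithm has $\tau^{\mathcal A}(f,a)\ge1+\Delta_f(a)/H^2$ everywhere.*

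*(c) There is a class of four Gaussian instances on which no asymptotically optimal algorithm attains $\kappa$ everywhere.*

Part (c) shows that the hypothesis of Theorem 5.4(c) cannot be dropped. Two equally cheap allocations may protect against different instances.

## 6 Conclusion

We determined the lightest regret tails compatible with asymptotically optimal expected regret, for the standard nonparametric reward models and for definable structured classes. Two questions remain.

1. Our lists of tests come from a compactness argument, and we make no claim about the cost of computing them. Can an efficient index rule attain (4) for heavy-tailed rewards?
2. Our bounds are asymptotic. How large must $T$ be before the optimal exponent can take effect?

## A Proofs for the Upper Bound

We realize the stored observations as independent infinite i.i.d. sequences, one for each decision. Every test and every fallback average is then defined, whether or not the algorithm uses it.

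We use two standard facts (Dembo and Zeitouni, 1998, Section 6.2).

- $D$ is jointly weakly lower semicontinuous, by the Donsker–Varadhan formula.
- Sanov's theorem: for a weakly closed set $U$, the empirical law $\hat P_n$ of $n$ draws from $q$ satisfies $\limsup_n n^{-1}\ln\Pr(\hat P_n\in U)\le-\inf_{p\in U}D(p\|q)$.

### A.1 Proof of Lemma 4.1

Let $U$ be closed and convex. Splitting a sample into $l$ blocks of size $n$ gives $\Pr(\hat P_{l\cdot n}\in U)\ge\Pr(\hat P_n\in U)^l$. Letting $l\to\infty$ in Sanov's theorem, we get
$$\Pr(\hat P_n\in U)\le\exp\Big(-n\inf_{p\in U}D(p\|q)\Big)\qquad\text{for every }n.$$
Closed $d$-balls are convex. By independence, the test passes under $f$ with probability at most
$$\exp\Big(-k\sum_{\pi\in\Pi}v_\pi\inf_{p:\ d(p,g_\pi)\le2\epsilon}D(p\|f_\pi)\Big).$$
It suffices to show that the sum is at least $s$ for all $f\in F$ once $\epsilon$ is small.

Suppose not. Then there are $\epsilon_l\to0$, instances $f^l\in F$, and laws $p^l_\pi\to g_\pi$ with
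$$\sum_{\pi\notin A(g)}v_\pi D(p^l_\pi\|f^l_\pi)+\frac1{\epsilon_l}\sum_{\pi\in A(g)}D(p^l_\pi\|f^l_\pi)<s.$$
Along a subsequence, $f^l\to f\in F$. Lower semicontinuity gives $f_\pi=g_\pi$ on $A(g)$ and $I(v;g,f)\le s$. This contradicts the hypothesis. ∎

### A.2 Proof of Lemma 4.2

Let $G=G_1\cup\dots\cup G_j$, which is compact. For $g\in G$ and $\pi\notin A(g)$, set
$$v_\pi=(1+2/j)w_\pi(g)+1/j.$$

Take $i\le j$ with $b_i=a_g$, and take $f\in F_i$ that agrees with $g$ on $A(g)$. Since $a_g$ is suboptimal for $f$, we have $\mu_f^\star>\mu_g^\star$. If some $D(g_\pi\|f_\pi)$ is infinite, then $I(v;g,f)=\infty$. Otherwise $f\in\Lambda(g)$, and compatibility gives $I(v;g,f)\ge(1+2/j)s_i$. In both cases $I(v;g,f)>(1+1/j)s_i$.

By Lemma 4.1, the test centered at $g$ satisfies (c) for every small radius $\epsilon$, with $v_\pi=1/\epsilon$ on $A(g)$. Choose $\epsilon$ so small that, in addition, the closed ball of radius $2\epsilon$ around $g$ misses each of the compact sets $G_1,\dots,G_j$ that does not contain $g$.

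If $h\in G_i$ lies in this ball, then $g\in G_i$. Hence $\pi_i\notin A(g)$ and $w_{\pi_i}(g)<u_i$, which gives (b). Finally, the open balls of radius $\epsilon/2$ around these centers cover $G$. A finite subcover gives a list satisfying (a). ∎

### A.3 Proof of Lemma 4.3

Round $T$ falls in an epoch $k\le\ell:=\lceil\ln T\rceil$. Every request in epoch $k$ has size at most $L_k$. Since samples are reused, $M_\pi(T)$ is at most the largest request so far. This proves the first claim.

For $n$ draws from any law $p$, we have $\mathbb E\,d(\hat P_n,p)\le1/(2\sqrt n)$. Changing one draw changes $d(\hat P_n,p)$ by at most $1/n$. McDiarmid's inequality therefore gives
$$\Pr\big(d(\hat P_n,p)>\epsilon/2\big)\le e^{-n\epsilon^2/8}\qquad\text{for }n\ge4/\epsilon^2.$$
Let $E_k$ be the event that $d(\hat P_{b,n},h_b)\le\epsilon_{j(k)}/2$ for all $b\in\Pi$ and all $n\ge\sqrt k$. By (3), $\Pr_h(E_k^c)\le k^{-3}$ for $k\ge k_1$.

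Fix a rational $u>w_\pi(h)$. Choose $i$ with $h\in G_i$ and $(\pi_i,u_i)=(\pi,u)$, and fix $J\ge i$. Suppose that $k\ge k_J$ and $E_k$ holds.

By Lemma 4.2(a), Step 1 selects some test $(g,\epsilon,v)$. The triangle inequality gives $d(h,g)\le3\epsilon/2$. All sample sizes of this test are at least $\sqrt k$, so its empirical laws are within $2\epsilon$ of $g$. Thus it passes, and there is no fallback. By Lemma 4.2(b), $v_\pi\le(1+2/J)u+1/J$.

It follows that
$$\mathbb E_hM_\pi(T)\le L_{k_J}+\lceil\sqrt\ell\rceil+\big\lceil\ell\big((1+2/J)u+1/J\big)\big\rceil+\sum_{k\ge1}L_kk^{-3}.$$
The series converges. Divide by $\ln T$ and let $T\to\infty$. Then let $J\to\infty$ and $u\downarrow w_\pi(h)$. ∎

### A.4 Proof of Lemma 4.4

By construction, there is an index $i$ with $f\in F_i$, $b_i=b$ and $s_i\ge s$. Suppose $j=j(k)\ge i$. By Lemma 4.2(c), the bound (3), and $s_i\ge1$, the probability that some test in $\mathcal T_j$ with $a_g=b$ passes is at most
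$$|\mathcal T_j|e^{-(1+1/j)s_ik}\le k^{-2}e^{-sk}.$$

For the fallback, let $\Delta=\Delta_f(b)$. By dominated convergence, clipping changes each mean by at most $\Delta/4$ when $k$ is large. The fallback can then choose $b$ only if the clipped average of $b$ exceeds its expectation by at least $\Delta/4$, or that of $a_f$ falls short by at least $\Delta/4$. By Hoeffding's inequality, this has probability at most
$$2\exp\Big(-\frac{L_k\Delta^2}{32\ln^2(k+2)}\Big)\le2\exp\Big(-\frac{\Delta^2}{32}\,k\ln(k+2)\Big).$$
This is at most $k^{-2}e^{-sk}$ for large $k$. ∎

### A.5 Proof of Theorem 3.3

(a) Lemma 4.4 with $s=1$ gives $\sum_k\lceil e^k\rceil\Pr_g(\hat a_k=\pi)<\infty$. Hence $\mathbb E_gN_\pi(T)\le\mathbb E_gM_\pi(T)+O(1)$, and Lemma 4.3 applies.

(b) We may assume $s>0$. Let $x\ge(\ln T)^{1+\gamma}$. For large $T$, the number of exploratory rounds is at most $|\Pi|L_{\lceil\ln T\rceil}\le x/2$. Epochs $1,\dots,k$ contain at most $4e^k$ exploitation rounds.

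So $S_{f,a}(T)>x$ implies that $\mu_f(\hat a_k)=\mu_f(a)$ for some $k>\ln(x/8)$. Every decision $b$ with this mean has $\tau(f,b)=\tau(f,a)$. By Lemma 4.4, for large $T$,
$$\Pr_f(S_{f,a}(T)>x)\le2|\Pi|\,(8/x)^s\sum_{k>\ln(x/8)}k^{-2}\le x^{-s}.\qquad∎$$

## B Proofs for the Lower Bounds

### B.1 Proof of Lemma 3.1

Suppose $f^n\in\Lambda(g)$ and $\sum_\pi D(g_\pi\|f^n_\pi)\to0$. Then $f^n\to g$ by Pinsker's inequality. By continuity of the means, every decision outside $A(g)$ eventually has mean below $\mu_g^\star$ under $f^n$. The decisions in $A(g)$ have mean exactly $\mu_g^\star$. This contradicts $\mu^\star_{f^n}>\mu^\star_g$.

Hence the sum is bounded away from zero on $\Lambda(g)$. For bounded $\tau$, a large constant vector is therefore feasible. The second claim holds because the feasible set is closed and the objective has positive coefficients. ∎

### B.2 Proof of Theorem 3.2

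Fix $g$, and let $u(T)=(\mathbb E_gN_\pi(T)/\ln T)_{\pi\notin A(g)}$.

**Lemma B.1.** *Let $f\in\Lambda(g)$ and $\gamma\in(0,1)$. Along any sequence of horizons on which $u(T)$ converges to a finite vector $u$,*
$$\limsup\frac{-\ln\Pr_f(S_{f,a_g}(T)>(1-\gamma)T)}{\ln T}\le I(u;g,f).$$
*In particular, $\tau^{\mathcal A}(f,a_g)\le I(u;g,f)$.*

*Proof.* Let $E$ be the event that more than $(1-\gamma)T$ rounds are spent in $A(g)$. It implies $S_{f,a_g}(T)>(1-\gamma)T$. By Markov's inequality, $\Pr_g(E)\to1$ along the sequence. The chain rule and data processing (Garivier et al., 2019) give
$$\sum_\pi\mathbb E_g[N_\pi(T)]\,D(g_\pi\|f_\pi)\ge\Pr_g(E)\ln\frac1{\Pr_f(E)}-\ln2.$$
The terms with $\pi\in A(g)$ vanish. Divide by $\ln T$. ∎

(a) If the limit inferior of $\mathbb E_gR_T/\ln T$ is finite, it is attained along a sequence on which $u(T)$ converges. By Lemma B.1, the limit is feasible in (1). Its cost is therefore at least $\mathcal C_\tau(g)$.

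(b) Choose $g$ as in (2), and choose $s'$ with $\max_{u\in W(g)}I(u;g,f)<s'<s$. The sequence $u(T)$ is bounded. Each of its limit points has cost at most $\mathcal C(g)$. Each is also feasible for $\tau\equiv1$, by Lemma B.1 and $\tau^{\mathcal A}\ge1$. So every limit point lies in $W(g)$.

Apply Lemma B.1 along convergent subsequences, and note that $S_{f,a}=S_{f,a_g}$. This gives
$$\Pr_f(S_{f,a}(t)>(1-\gamma)t)\ge t^{-s'}\qquad\text{for all large }t.$$
Take $t=\lceil x/(1-\gamma)\rceil\le T$. Since $S_{f,a}$ is nondecreasing, $\Pr_f(S_{f,a}(T)>x)\ge t^{-s'}\ge x^{-s}$ for large $x$. ∎

### B.3 Proof of Proposition 3.4

Every limit point of $u(T)$ is at most $w^{\mathcal A}(g)$ in each coordinate. So Lemma B.1 gives compatibility.

Fix $\pi$. Partition $\{f:\pi\notin A(f)\}$ into finitely many parts according to which decisions tie with $\pi$. Each part is the intersection of an open set and a closed set in the σ-compact metric space $\mathcal F$. It is therefore σ-compact.

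On each part, $\mathbb E_fN_\pi(T)$ and $\Pr_f(S_{f,\pi}(T)>T/2)$ are continuous in $f$, by the total variation assumption. Within the part,
$$\{w_\pi^{\mathcal A}<s\}=\bigcup_{n\ge2}\bigcap_{T\ge n}\{\mathbb E_fN_\pi(T)\le(s-1/n)\ln T\},$$
$$\{\tau^{\mathcal A}(\cdot,\pi)>s\}=\bigcup_{n\ge2}\bigcap_{T\ge n}\{\Pr_f(S_{f,\pi}(T)>T/2)\le T^{-s-1/n}\}.$$
Both are countable unions of relatively closed sets, so both are σ-compact. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**The exponent.** If $\mu(q)<m$, then $D_{\inf}(q,m)>0$, by Pinsker's inequality and continuity of the mean. In the Graves–Lai program, alternatives that change only arm $b$ force
$$u_b\ge w_b(g):=1/D_{\inf}(g_b,\mu_g^\star),$$
with $1/\infty=0$. The vector $w(g)$ is feasible, because every alternative raises some arm above $\mu_g^\star$. Hence $W(g)=\{w(g)\}$.

Let $m=\mu(f_a)$. For any $g$ in (2), each arm with $\mu(f_b)>m$ has $\mu(g_b)<m$. That arm contributes at least $\rho(f_b,m)$ to $I(w(g);g,f)$. Conversely, we can choose these arms of $g$ separately to approach the infima, and set all other arms equal to those of $f$. This proves (4). By (2), the pair $(w,\kappa)$ is compatible.

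**Condition 1.** Split the set where arm $b$ is suboptimal according to whether $\mu_g^\star<\bar m$ or $\mu_g^\star=\bar m$. The function $w_b$ is continuous on the first part and zero on the second. Its strict sublevel sets are therefore finite unions of locally closed subsets of the compact space $\mathcal F$. So they are σ-compact.

Next we show that $\rho$ is lower semicontinuous on $\{\mu(\nu)>m\}$. Let $(\nu_n,m_n)\to(\nu,m)$ in this set, with $\rho(\nu_n,m_n)<s<\infty$. Choose $q_n\in\mathcal M$ with $\mu(q_n)<m_n$ and $D(q_n\|\nu_n)\le sD_{\inf}(q_n,m_n)$. A subsequence converges to some $q$ with $\mu(q)\le m$. In particular $q\ne\nu$, so
$$0<D(q\|\nu)\le sD_{\inf}(q,m).$$
If $\mu(q)=m$, then $D_{\inf}(q,m')=0$ for all $m'<m$, and continuity would give $D_{\inf}(q,m)=0$. Hence $\mu(q)<m$ and $\rho(\nu,m)\le s$.

Extend $\rho$ by zero on the closed set $\{\mu(\nu)\le m\}$. It remains lower semicontinuous, and so does the right side of (4) as a function of $f$. Its strict superlevel sets are open, hence σ-compact. Theorems 3.3 and 3.2(b) now give the exact exponent.

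**The two classes.** Both consist of the laws on a closed interval containing $0$ that satisfy $\int\psi\,d\nu\le B$, where $\psi(x)=|x|^\alpha$. For $[0,1]$, take $B=1$. Such a class is convex, tight and weakly closed, and its mean is continuous by uniform integrability. Continuity properties of $D_{\inf}$ are known (Honda and Takemura, 2010; Agrawal et al., 2020). We prove the form we need.

Let $(q_n,m_n)\to(q,m)$ with $m<\bar m$, and fix $\bar p\in\mathcal M$ with mean above $m$. Mixing $\bar p$ with a small multiple of $q$ shows that $D_{\inf}(q,m)<\infty$.

*Lower semicontinuity.* Take near-minimizers $p_n$ and a limit point $p$ along a subsequence attaining $\liminf_nD_{\inf}(q_n,m_n)$. Then $\mu(p)\ge m$, and $D(q\|p)$ is at most this limit inferior. The law $(1-\eta)p+\eta\bar p$ has mean above $m$, and using it in place of $p$ raises the divergence by at most $-\ln(1-\eta)$. Let $\eta\to0$.

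*Upper semicontinuity.* Fix $p\in\mathcal M$ with $\mu(p)>m$ and $D(q\|p)<\infty$, and fix a small $\eta<1/e$. Choose finitely many disjoint bounded intervals $J_l$ such that:

- each has positive $q$-mass and $q$-null endpoints;
- both $x$ and $\psi(x)/B$ vary by at most $\eta$ on each;
- the complement $Z$ of their union has $q(Z)\le\eta$.

For large $n$, define
$$p_n=(1-2\eta)\Big(p|_Z+\sum_lp(J_l)\,q_n(\cdot\mid J_l)\Big)+\eta q_n+\eta\delta_0.$$
Then $\int\psi\,dp_n\le(1-2\eta)(1+\eta)B+\eta B\le B$. Also $\mu(p_n)=\mu(p)+O(\eta)$, uniformly in $n$. So $p_n$ is feasible for $D_{\inf}(q_n,m_n)$ when $\eta$ is small and $n$ is large. Bounding $dq_n/dp_n$ on each piece gives
$$D(q_n\|p_n)\le\sum_lq_n(J_l)\ln\frac{q_n(J_l)}{(1-2\eta)p(J_l)}+q_n(Z)\ln\frac1\eta.$$
By data processing, $\sum_lq(J_l)\ln\frac{q(J_l)}{p(J_l)}\le D(q\|p)+q(Z)\ln\frac1{q(Z)}$. Therefore
$$\limsup_nD_{\inf}(q_n,m_n)\le D(q\|p)-\ln(1-2\eta)+2\eta\ln(1/\eta).$$
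Let $\eta\to0$ and minimize over $p$. ∎

### C.2 Proof of Proposition 5.2

(a) If $\nu([0,m))=0$, every $q\ll\nu$ has mean at least $m$, so $\rho=\infty$.

Otherwise $0<m<1$. Let $Y=(1-X)/(1-m)$. The convex function $s\mapsto\mathbb E_\nu Y^s$ is below $1$ at $s=1$ and tends to infinity. It therefore equals $1$ at a unique $s>1$. The duality theorem of Honda and Takemura (2010) states that
$$D_{\inf}(q,m)=\max_{\lambda\in[0,1]}\mathbb E_q\ln(1-\lambda+\lambda Y).$$
By convexity, $\mathbb E_\nu(1-\lambda+\lambda Y)^s\le1$. The Donsker–Varadhan inequality then gives $D(q\|\nu)\ge s\,\mathbb E_q\ln(1-\lambda+\lambda Y)$ for every $\lambda$. So $\rho\ge s$.

For the reverse inequality, take $dq=Y^s\,d\nu$. Then
$$0<D(q\|\nu)=s\,\mathbb E_q\ln Y\le sD_{\inf}(q,m).$$
Jensen's inequality gives $\mathbb E_qY>1$, which means $\mu(q)<m$. So $\rho\le s$.

(b) For $m<1$, we have $D_{\inf}(q,m)=(m-\mu(q))_+^2/2$, which is continuous. The ratio $(\mu(\nu)-z)^2/(m-z)^2$ increases on $z\in[0,m)$, so its infimum is at $z=0$. For $m=0$ the infimum is over the empty set. ∎

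### C.3 Proof of Proposition 5.3

The law $f_1$ lies in $\mathcal M$. Any $q\in\mathcal M$ with $q\ll f_1$ has $q(\{-z\})\le z^{-2}$, and so
$$\mu(q)\ge-1/z+(1-z^{-2})/2>0.$$
Thus arm 1 is optimal and $\kappa(f,2)=\rho(f_1,0)=\infty$.

If $p\in\mathcal M$ has nonnegative mean, Markov's inequality gives
$$p(\{-z\})\le\frac{\mathbb E_p(1/z-X)^2}{(z+1/z)^2}\le\frac1{1+z^2}.$$
Hence $D(\delta_{-z}\|p)\ge\ln(1+z^2)$.

Fix $\eta>0$ and let $n=\lceil(1+\eta)\ln T/\ln(1+z^2)\rceil$. With probability $(2z^2)^{-n}$, the first $n$ rewards of arm 1 all equal $-z$. Suppose this happens and $T$ is large. After $n$ pulls, the compact set defining the index of arm 1 contains no law with nonnegative mean, in any round $t\le T$. That index is then negative, while the index of arm 2 is nonnegative. So $N_1(T)\le n$, and
$$\tau^{\mathcal A}(f,2)\le(1+\eta)\frac{\ln(2z^2)}{\ln(1+z^2)}.$$
Let $\eta\to0$. ∎

### C.4 Proof of Theorem 5.4

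The real exponential field is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998, Chapters 3 and 6).

- Every definable set is a finite union of locally closed cells, and so is σ-compact.
- Every definable family of nonempty sets has a definable selection.
- Every definable equivalence relation has a definable set of representatives.

Equality of instances is definable, since it means that all divergences vanish. We may therefore take the parametrization to be injective. Continuous images of σ-compact sets are σ-compact. Hence every definable pair $(w,\tau)$ satisfies Condition 1.

(a) The minimizers of (1) form a definable family of nonempty sets. Choose a definable selection $w$ and apply Theorem 3.3. Theorem 3.2(a) gives the matching lower bound.

(b) Choose a definable selection $w(g)\in W(g)$ that maximizes $I(\cdot\,;g,f)$ whenever $f\in\Lambda(g)$. Define
$$\tau(h,b)=\inf\{I(w(g);g,h):\ g\in\mathcal F,\ h\in\Lambda(g),\ \mu_g^\star=\mu_h(b)\}.$$
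This is a definable tail profile compatible with $w$, and $\tau(f,a)=\kappa(f,a)$. Apply Theorems 3.3 and 3.2(b).

(c) Under the hypothesis, the profile constructed in (b) equals $\kappa$ everywhere. ∎

### C.5 Proof of Proposition 5.5

(a) An instance with several optimal arms has no alternatives, because those arms span $\mathbb R^2$. An instance $g$ with a unique optimal arm $y$ has parameter $Vy+ty^\perp$, where $V>0$ and $|t|<t_0:=V\tan(\pi/K)$.

The alternatives to $g$ are the parameters $Vy+t'y^\perp$ with $|t'|>t_0$. For these,
$$I(u;g,f)=Q(u)\,(t'-t)^2,\qquad Q(u)=\tfrac12\sum_{y'\ne y}u_{y'}\langle y',y^\perp\rangle^2.$$
Feasibility means $Q(u)\ge(t_0-|t|)^{-2}$. Every minimizer satisfies this with equality, since otherwise it could be scaled down. So Theorem 5.4(c) applies.

In (2), $V$ must equal the mean of the given arm under $\theta$. This is impossible if $\varphi\ge\pi/2$. Otherwise $|t'|=V\tan\varphi>t_0$. The ratio $|t'-t|/(t_0-|t|)$ is smallest at $t=0$, which gives the formula.

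(b) Let $f\in\Lambda(g)$ and $\Delta=\mu_f^\star-\mu_g^\star=\Delta_f(a_g)$. Fix $\lambda\in(1-\Delta/H^2,1]$. Let $h$ be the MDP whose joint kernels for reward and next state mix those of $g$ and $f$ with weights $1-\lambda$ and $\lambda$. It has three properties.

- For $\pi\in A(g)$, the kernels of $f$ and $g$ agree wherever $\pi$ goes with positive probability. So $h_\pi=g_\pi$.
- The chain rule and convexity give $D(g_\pi\|h_\pi)\le\lambda D(g_\pi\|f_\pi)$ for every $\pi$.
- Trajectories under $h$ and $f$ can be coupled to agree with probability at least $1-H(1-\lambda)$. So $\mu_h^\star\ge\mu_f^\star-H^2(1-\lambda)>\mu_g^\star$.

Thus $h\in\Lambda(g)$, and every $u\in W(g)$ satisfies $I(u;g,f)\ge1/\lambda\ge2-\lambda$. Letting $\lambda$ decrease gives $I(u;g,f)\ge1+\Delta/H^2$. The definable profile $\tau(f,a)=1+\Delta_f(a)/H^2$ therefore has $\mathcal C_\tau=\mathcal C$. Apply Theorem 5.4(a).

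(c) Take three Gaussian arms of variance $1/2$, with the four mean vectors
$$g=(0,-1,-1),\quad h=(0,1,-3),\quad f=(0,2,-3),\quad f'=(0,-3,2).$$
On arms 2 and 3, the divergences from $g$ to $h$, $f$ and $f'$ are $(4,4)$, $(9,4)$ and $(4,9)$. Hence $\mathcal C(g)=1/4$ and $W(g)=\{u\ge0:u_2+u_3=1/4\}$. It follows that $\kappa(f,1)=\kappa(f',1)=9/4$.

For an asymptotically optimal $\mathcal A$, apply Theorem 3.2(a) with $\tau=\tau^{\mathcal A}$. Adding the constraints for $f$ and $f'$ gives
$$\tau^{\mathcal A}(f,1)+\tau^{\mathcal A}(f',1)\le13\,\mathcal C(g)=\tfrac{13}4<\tfrac94+\tfrac94.\qquad∎$$
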